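\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ox}{\otimes}
\newcommand{\ci}{\,\rangle\,}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CZ}{\mathcal{Z}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Superposition Coding of Quantum Information: Layered Capacity Regions of Qubit Dephasing Channels and Quantum-Limited Amplifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender who does not know which of $K$ channels is in use may protect quantum information in layers, so that a receiver who knows he is at the output of the $k$th channel recovers the first $k$ of $K$ quantum messages. We extend superposition coding to this problem, with cloud centers that are themselves quantum, and obtain a regularized capacity formula for all finite-dimensional channels. Our main results are closed-form unassisted capacity regions, for any number of layers, for two families. For qubit dephasing channels, the region is that of the classical binary symmetric broadcast channel. For quantum-limited amplifiers under a mean photon number constraint, it has the form of Bergmans' Gaussian region, with the entropy of a thermal state in place of the logarithm. For pure-loss channels with transmissivities above $1/2$ and unconstrained energy, we determine the region to within a total of $1.16$ qubits per mode for every $K$, and the gap vanishes with the largest loss. The bosonic converses rest on a sharp inequality for the conditional entropy of finite-energy states under photon loss. One consequence is that conditional entropy power is concave in the transmissivity.
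\end{abstract}

\IEEEPARstart{O}{ne} of Cover's reasons for introducing broadcast channels \cite{cover} was to treat a single channel of unknown quality. Each possible channel is regarded as a separate receiver, and the code is built in layers so that better channels deliver more of them. Suppose that the possible outputs $Y_1,\dots,Y_K$ are ordered so that each is a degraded version of the next. Bergmans \cite{bergmans1} and Gallager \cite{gallager} showed that superposition coding is optimal for degraded channels. For binary symmetric channels with crossover probabilities $p_1\geq\dots\geq p_K$, the method of Wyner and Ziv \cite{wz} gives the rates of the layers as
\begin{equation}
R_k\leq h(\alpha_{k-1}*p_k)-h(\alpha_k*p_k), \label{bsc}
\end{equation}
where $\frac12=\alpha_0\geq\dots\geq\alpha_K=0$, $h$ is the binary entropy and $*$ is binary convolution. For complex Gaussian channels with signal power $N$ and noise powers $\nu_1\geq\dots\geq\nu_K$, Bergmans \cite{bergmans2} found
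\begin{equation}
R_k\leq \log(P_{k-1}+\nu_k)-\log(P_k+\nu_k), \label{awgn}
\end{equation}
where $N=P_0\geq\dots\geq P_K=0$. The latter formula is the basis of the broadcast approach to slowly fading channels \cite{shamai}.

Yard, Hayden and Devetak \cite{yhd} brought superposition coding to quantum channels. In their codes a quantum message is superimposed on a common layer that carries either classical bits or GHZ entanglement. The common layer cannot carry unknown quantum states, since two receivers who both decoded it would have cloned them. This obstruction is absent in the problem of a single channel of unknown quality, where only one of the receivers ever exists. Every layer can then be quantum. In this paper we find the counterparts of (\ref{bsc}) and (\ref{awgn}) for that problem.

In Section~\ref{sec:general}, we prove a superposition coding theorem for quantum messages and show that its region regularizes to the capacity region. Removing the regularization is the main difficulty. Degradability does this for one layer \cite{devshor}. With several layers, however, the undecoded messages act as a second environment of unbounded dimension, and the code designer chooses how it couples to the whole block.

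In Section~\ref{sec:deph}, we prove that the quantum rates for qubit dephasing channels are given exactly by (\ref{bsc}). In Section~\ref{sec:bos}, we prove that for quantum-limited amplifiers with gains $G_1\geq\dots\geq G_K$ and mean input photon number at most $N$, they are given exactly by
\[
Q_k\leq g(P_{k-1}+\nu_k)-g(P_k+\nu_k).
\]
Here $g$ is the entropy of a thermal state and $\nu_k=(G_k-1)(N+1)$. For pure-loss channels we do not obtain an exact region. We give inner and outer bounds whose distance, at unconstrained energy, is bounded independently of $K$ and vanishes for small loss. Section~\ref{sec:expected} evaluates the largest expected rate over a dephasing channel or amplifier drawn at random from a finite set.

Both bosonic converses use one entropy inequality, Theorem~\ref{theo:entropy}. Attenuate a multimode state that is arbitrarily correlated with a side system, and let $F(x)$ be its conditional entropy per mode when $x$ photons per mode remain. We show that
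\begin{equation}
F''\leq 2-2\cosh F' \label{ode}
\end{equation}
for a dense set of states, and deduce integrated forms for general states of finite energy. The function $g$ satisfies (\ref{ode}) with equality.

The one-layer capacities of our three families are known \cite{devshor,wpg,wildeqi}, as is a formula for the single quantum rate that can be guaranteed over a set of channels \cite{bbn}. Our coding theorem is a short application of state merging \cite{merge}. Its closest relatives are the broadcast codes of Dupuis, Hayden and Li \cite{dhl} and the two-layer codes of Pereg, Deppe and Boche \cite{pdb}, in which the channel is known but entanglement assistance may be absent. Both of those works give regularized formulas. The single-letter regions of \cite{yhd,wdw} have a classical or GHZ lower layer. The entropy photon-number inequality \cite{epni} settles the pure-loss broadcast problem for classical messages \cite{gse}, but it involves no side system and we do not use it. We know of no earlier determination of the regions in Theorems~\ref{theo:deph} and~\ref{theo:amp} for two or more distinct channels.

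\section{Preliminaries}
\subsection{Classical and quantum systems}
Superscripts name the systems on which a state lives, and $|A|$ is the dimension of $A$. The maximally mixed state is $\pi^A$. For an indexed family of systems we write $A_{<j}=A_1\cdots A_{j-1}$, and similarly $A_{\leq j}$ and $A_{>j}$. Systems are finite dimensional except when bosonic channels are discussed. Logarithms are natural, so one qubit corresponds to a rate of $\log 2$.

A bosonic mode has coherent states $\ket{z}$, $z\in\mathbb{C}$. The \emph{heterodyne measurement} has POVM $\ket{z}\bra{z}\,d^2z/\pi$. The thermal state $\theta_x$ with mean photon number $x$ is the mixture of coherent states with a circular Gaussian amplitude of variance $x$. Its standard purification is the two-mode squeezed vacuum.

\subsection{Quantum channels}
Channels $\CN_k^{A'\to B_k}$, $1\leq k\leq K$, form a \emph{degraded chain} if for each $k<K$ the channel $\CN_k$ can be obtained by processing the output of $\CN_{k+1}$. Thus $\CN_1$ is the noisiest. We write $E_k$ for the environment of an isometric extension of $\CN_k$.

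The \emph{dephasing channel} on a qubit is
\[\CZ_p(\rho)=(1-p)\rho+pZ\rho Z.\]
It satisfies $\CZ_p\circ\CZ_q=\CZ_{p*q}$, where $p*q=p(1-q)+q(1-p)$.

The \emph{pure-loss channel} $\CL_\eta$ has the isometric extension
\[\ket{z}\mapsto\ket{\sqrt{\eta}\,z}^B\ket{\sqrt{1-\eta}\,z}^E.\]
Its complement is $\CL_{1-\eta}$, and $\CL_\eta\circ\CL_{\eta'}=\CL_{\eta\eta'}$.

The \emph{quantum-limited amplifier} $\CA_G$ of gain $G\geq1$ has an isometric extension $V$ that acts on number states by
\[
V\ket{m}=\sum_{l\geq0}\sqrt{\binom{m+l}{l}\frac{(G-1)^l}{G^{m+l+1}}}\;\ket{m+l}^B\ket{l}^E .
\]
Gains multiply under composition. Summing the series gives
\begin{equation}
\bra{\sqrt{G}z}^B\,V=G^{-1/2}\,\ket{\sqrt{G-1}\,\bar z}^E\bra{z}. \label{ampid}
\end{equation}
We use two consequences. The complementary channel heterodynes the input and, on outcome $z$, prepares $\ket{\sqrt{G-1}\,\bar z}$. Also, heterodyning $B$ and dividing the outcome by $\sqrt G$ is the same measurement as heterodyning the input.

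\subsection{Entropy and information quantities}
We write $H$ for von Neumann entropy, $D(\cdot\|\cdot)$ for relative entropy and $I(A\ci B)=-H(A|B)$ for coherent information. We use data processing freely, as well as weak monotonicity, $H(A|B)+H(A|E)\geq0$. Conditional entropy is nonnegative on mixtures of product states. The binary entropy is $h$, and
\[g(x)=H(\theta_x)=(x+1)\log(x+1)-x\log x.\]
From $g'(x)=\log(1+1/x)$ we get
\begin{equation}
g''=2-2\cosh g',\quad xg'(x)\leq1\leq(x+1)g'(x). \label{gfacts}
\end{equation}
If an $n$-mode state $\sigma$ has $m$ photons per mode on average, then
\begin{equation}
\tfrac1nD(\sigma\|\theta_x^{\ox n})=g(x)-\tfrac1nH(\sigma)-(x-m)g'(x). \label{relth}
\end{equation}

\begin{prop}[Continuity \cite{winter}]\label{prop:cont}
If $\frac12\|\rho^{AB}-\sigma^{AB}\|_1\leq\delta\leq1$, the two values of $H(A|B)$ differ by at most $2\delta\log|A|+2\log2$. If $A$ consists of finitely many modes, then $H(A)$ and $H(A|B)$ are continuous in trace norm on any set of states for which the mean photon number of $A$ is bounded. The system $B$ may be infinite dimensional.
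\end{prop}

\section{Superposition coding for quantum messages}\label{sec:general}
Alice is connected to Bob by $n$ uses of one of the channels $\CN_1,\dots,\CN_K$. The same channel acts in every use. Bob knows which one it is and Alice does not. They have no shared entanglement and no other means of communication.

Let $M_j$ be a message system of dimension $\lfloor e^{nQ_j}\rfloor$, and let $\Phi_j$ be a maximally entangled state of $M_j$ and a reference $R_j$. Write $\Phi_{\leq k}=\Phi_1\ox\cdots\ox\Phi_k$. A $(Q_1,\dots,Q_K,n,\epsilon)$ \emph{layered code} consists of an encoding channel $\CE^{M_{\leq K}\to A'^n}$ and decoding channels $\CD_k^{B_k^n\to M_{\leq k}}$ such that the \emph{code state} $\rho=\CE(\Phi_{\leq K})$ satisfies
\[
\tr\Big[\Phi_{\leq k}\,\big(\CD_k\circ\CN_k^{\ox n}\big)\big(\rho^{R_{\leq k}A'^n}\big)\Big]\geq1-\epsilon
\]
for every $k$. Nonnegative rates are \emph{achievable} if such codes exist with $\epsilon\to0$ as $n\to\infty$. The \emph{layered capacity region} $\CQ(\CN_1,\dots,\CN_K)$ is the closure of the set of achievable rates.

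\begin{theo}\label{theo:general}
Let $\CN_1,\dots,\CN_K$ be finite-dimensional channels with input $A'$, and let $\psi^{A_1\cdots A_KA'}$ be a finite-dimensional state. Then $\CQ(\CN_1,\dots,\CN_K)$ contains all nonnegative rates with
\begin{equation}
Q_j\leq\min_{k\geq j}\;I(A_j\ci B_kA_{<j})_{\CN_k(\psi)},\quad 1\leq j\leq K. \label{inner}
\end{equation}
If $\Gamma\geq0$ is a cost observable with $\tr\Gamma\psi^{A'}<N$, the code states can be chosen to have mean cost at most $N$ per use. Without a cost constraint, the capacity region is the closure of the union, over $m$ and $\psi$, of $\frac1m$ times the region (\ref{inner}) for the channels $\CN_k^{\ox m}$.
\end{theo}

For a degraded chain, data processing shows that the minimum is attained at $k=j$. With two layers the region then reads
\[Q_1\leq I(A_1\ci B_1),\qquad Q_2\leq I(A_2\ci B_2A_1).\]
The quantum system $A_1$ takes the place of the classical cloud center in \cite{yhd}.

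\subsection{Coding theorem}
We use the random measurement that underlies state merging.

\begin{prop}[Decoupling \cite{merge}]\label{prop:dec}
Let $\psi^{AF_1},\dots,\psi^{AF_r}$ be finite-dimensional states with the same marginal on $A$, and let $0<Q<\min_iH(A|F_i)$. There are instruments from $A^n$ to a system $R$ of dimension $\lfloor e^{nQ}\rfloor$, with classical outcome $L$ and one Kraus operator per outcome, whose outputs on $(\psi^{AF_i})^{\ox n}$ satisfy
\[\big\|\sigma^{LRF_i^n}-\sigma^L\ox\pi^R\ox(\psi^{F_i})^{\ox n}\big\|_1\to0\]
for every $i$ as $n\to\infty$.
\end{prop}

In \cite{merge}, the error for one extension is bounded in expectation over a Haar unitary on the typical subspace of $A^n$. Adding $r$ such expectations gives the form above.

\vspace{.08in}
\noindent{\bf Proof of Theorem~\ref{theo:general}} (Coding theorem).
Purify $\psi$ with a system $A_{K+1}$, which we include in $A_{>j}$. By purity,
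\begin{equation}
I(A_j\ci B_kA_{<j})=H(A_j|A_{>j}E_k). \label{dual}
\end{equation}

We first remove the empty layers, in increasing order of $j$. If $Q_j=0$, absorb $A_j$ into $A_{j+1}$ and leave a trivial system in its place. For $j<K$, the chain rule shows that each bound on $Q_{j+1}$ increases by $I(A_j\ci B_kA_{<j})$, which is nonnegative by (\ref{inner}). The bounds for the other layers do not change. Since the capacity region is closed, we may now assume for each $j\leq K$ that either $A_j$ is trivial and $Q_j=0$, or $Q_j$ is positive and satisfies (\ref{inner}) strictly.

Start from $\psi^{\ox n}$. For each nontrivial $j\leq K$, apply to $A_j^n$ the instrument of Proposition~\ref{prop:dec} for the extensions $A_{>j}E_k$, $k\geq j$. Call its outputs $L_jR_j$. Measure $A_{K+1}^n$ in any orthonormal basis, with outcome $L_{K+1}$. Let $\sigma$ be the resulting state, and let $L$ collect all the outcomes.

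The instruments act on different systems, and those on $A_{>j}^n$ cannot increase trace distance. So for $j\leq k$, the state of $L_{\geq j}R_{\geq j}E_k^n$ is within $o(1)$ of
\[\sigma^{L_j}\ox\pi^{R_j}\ox\sigma^{L_{>j}R_{>j}E_k^n}.\]
Apply this for $j=1,\dots,k$ in turn. It follows that $R_{\leq k}$ is asymptotically maximally mixed and uncorrelated with $LR_{>k}E_k^n$. In terms of the states $\sigma_\ell$ conditioned on $L=\ell$, the quantity
\[
\epsilon(\ell)=\sum_{k=1}^K\big\|\sigma_\ell^{R_{\leq K}E_k^n}-\pi^{R_{\leq k}}\ox\sigma_\ell^{R_{>k}E_k^n}\big\|_1
\]
therefore has expectation tending to zero.

The expected cost per use is $\tr\Gamma\psi^{A'}$. Fix $N'$ strictly between this number and $N$. By Markov's inequality, the outcomes with cost at most $N'$ have probability bounded away from zero. We can thus choose one such outcome for each $n$ with $\epsilon(\ell)\to0$.

Each outcome has a single Kraus operator, so $\sigma_\ell^{R_{\leq K}A'^n}$ is pure. After the $k$th channel, $B_k^n$ purifies $R_{\leq K}E_k^n$. Uhlmann's theorem and the $k$th term of $\epsilon(\ell)$ give a decoder $\CD_k$ that produces $\Phi_{\leq k}$ up to $o(1)$. The term $k=K$ also shows that $\sigma_\ell^{R_{\leq K}}$ is nearly maximally mixed. Another use of Uhlmann's theorem gives a channel $\CE$ for which $\CE(\Phi_{\leq K})$ is within $o(1)$ of $\sigma_\ell^{R_{\leq K}A'^n}$. With this encoder, the fidelities and the cost per use change by $o(1)$. \qed

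\subsection{Converse theorem}
For a code state $\rho$, define
\begin{equation}
r_k=\tfrac1nI(R_k\ci B_k^nR_{<k}). \label{rk}
\end{equation}

\noindent{\bf Proof of Theorem~\ref{theo:general}} (Multi-letter converse).
For $j\leq k$, data processing and Proposition~\ref{prop:cont} give
\[
I(R_j\ci B_k^nR_{<j})\geq(1-2\sqrt\epsilon)\log|M_j|-2\log2 .
\]
If $Q_j=0$, the left side is exactly zero. Along an achieving sequence, these coherent informations are therefore eventually nonnegative and at least $n(Q_j-o(1))$. Taking $m=n$ and $\psi=\rho$ proves that the capacity region lies in the regularization. The reverse inclusion is the coding theorem applied to blocks. \qed

\vspace{.08in}
The same argument applies to bosonic channels. In all cases, an achieving sequence satisfies
\begin{equation}
r_k\geq0\ \text{ for large }n,\qquad \liminf_n r_k\geq Q_k. \label{fano}
\end{equation}
Our explicit outer bounds are compact sets, closed under lowering a rate. By (\ref{fano}), it suffices to show that they contain $(r_1,\dots,r_K)$ whenever this vector is nonnegative. We do so with the following form of Bergmans' argument \cite{bergmans2}.

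\begin{lem}\label{lem:layer}
Let $\chi(\alpha,x)$ be continuous and nondecreasing in $\alpha\in[0,a]$. Let $x_1,\dots,x_K$ be points and $y_0,\dots,y_K$ be functions such that $r_k=y_{k-1}(x_k)-y_k(x_k)\geq0$. Suppose that
\begin{enumerate}
\item[(i)] $y_0(x_1)\leq\chi(a,x_1)$;
\item[(ii)] $y_k(x_k)\geq\chi(0,x_k)$ for $1\leq k\leq K$;
\item[(iii)] for $1\leq k<K$ and $\alpha\in[0,a]$, if $y_k(x_k)\leq\chi(\alpha,x_k)$, then $y_k(x_{k+1})\leq\chi(\alpha,x_{k+1})$.
\end{enumerate}
Then there are $a=\alpha_0\geq\dots\geq\alpha_K=0$ with
\[r_k\leq\chi(\alpha_{k-1},x_k)-\chi(\alpha_k,x_k).\]
\end{lem}

\noindent\emph{Proof.}
Suppose that $y_{k-1}(x_k)\leq\chi(\alpha_{k-1},x_k)$, as (i) provides for $k=1$. By (ii) and $r_k\geq0$, the number $y_k(x_k)$ lies between $\chi(0,x_k)$ and $\chi(\alpha_{k-1},x_k)$. It therefore equals $\chi(\alpha_k,x_k)$ for some $\alpha_k\in[0,\alpha_{k-1}]$. This bounds $r_k$, and (iii) continues the induction. Lowering $\alpha_K$ to zero at the end only weakens the last bound. \qed

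\section{Layered region for dephasing channels}\label{sec:deph}
We now suppose that the channel dephases each qubit with a strength unknown to Alice.

\begin{theo}\label{theo:deph}
Let $\frac12>p_1\geq\dots\geq p_K\geq0$. Then $\CQ(\CZ_{p_1},\dots,\CZ_{p_K})$ is the set of nonnegative rates satisfying
\[Q_k\leq h(\alpha_{k-1}*p_k)-h(\alpha_k*p_k),\quad 1\leq k\leq K,\]
for some $\frac12=\alpha_0\geq\alpha_1\geq\dots\geq\alpha_K=0$.
\end{theo}

One case has a direct meaning for two receivers. The last section of \cite{yhd} lets one receiver help the other over a free classical link. Suppose that Charlie holds the environment of $\CZ_p$, and that Alice does not know whether his link to Bob will work. If it does, Charlie can report each phase flip and Bob has a noiseless channel. No other use of the link can do better. The exact tradeoff between Bob's guaranteed rate $Q_1$ and his additional rate $Q_2$ is therefore
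\[Q_1\leq\log2-h(\alpha*p),\qquad Q_2\leq h(\alpha),\]
with $0\leq\alpha\leq\frac12$.

\subsection{Coding theorem}
\noindent{\bf Proof of Theorem~\ref{theo:deph}} (Coding theorem).
Choose $\beta_j\in[0,\frac12]$ with $\alpha_{j-1}=\beta_j*\alpha_j$, and let
\[
\ket\psi=\frac1{\sqrt2}\sum_{v=0}^1\ket{v}^{A'}\bigotimes_{j=1}^KZ^v\big(\sqrt{1-\beta_j}\ket0+\sqrt{\beta_j}\ket1\big)^{A_j}.
\]
After $\CZ_p$, the state of $A_{>j}E$ is an equal mixture of two pure states with inner product $(1-2\alpha_j)(1-2p)$. Its entropy is $h(\alpha_j*p)$. Theorem~\ref{theo:general} and (\ref{dual}) give the stated rates. \qed

\subsection{Converse theorem}
We need Mrs.\ Gerber's lemma \cite{wz} for classical noise and quantum side information. Inequalities of this kind were studied in \cite{hr}. The version below follows from Frenkel's formula \cite{frenkel}, through a reduction to classical side information that also appears in \cite{stav}. We include a proof in the Appendix.

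\begin{lem}\label{lem:mgl}
Let $V$ be uniform on $\{0,1\}^n$ and correlated with a finite-dimensional quantum system $T$. Obtain $V_q$ by flipping the bits of $V$ independently with probability $q\leq\frac12$. If $H(V|T)=nh(\beta)$ with $\beta\in[0,\frac12]$, then $H(V_q|T)\geq nh(\beta*q)$.
\end{lem}

\noindent{\bf Proof of Theorem~\ref{theo:deph}} (Converse).
For a code state $\rho$ and $0\leq k\leq K$, set
\begin{align*}
f_k(p)&=\tfrac1nH\big(\CZ_p^{\ox n}(\rho^{R_{\leq k}A'^n})\big),\\
y_k(p)&=f_k(p)-f_0(\tfrac12)+\log2 .
\end{align*}
Then $r_k=y_{k-1}(p_k)-y_k(p_k)$. We verify the hypotheses of Lemma~\ref{lem:layer} with $\chi(\alpha,p)=h(\alpha*p)$ and $a=\frac12$.

Let $V$ be a uniform string, and let $T_k$ be the system $R_{\leq k}A'^n$ after $Z$ has been applied at the positions where $V$ has a one. The entropy of $T_k$ is $nf_k(\frac12)$. Conditioned on any value of $V_p$, its entropy is $nf_k(p)$. Hence
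\[
y_k(p)=\tfrac1nH(V_p|T_k)+d_k,\qquad d_k=f_k(\tfrac12)-f_0(\tfrac12).
\]
The output of $\CZ_{1/2}^{\ox n}$ is classical, so $d_k\geq0$. Since $d_0=0$, we have $y_0\leq\log2$, which is (i). Since $H(V_p|T_k)\geq H(V_p|V)=nh(p)$, we also have (ii).

For (iii), suppose that $y_k(p)\leq h(\alpha*p)$ and $p'\leq p<\frac12$. Write $H(V_{p'}|T_k)=nh(\beta*p')$ with $\beta\in[0,\frac12]$. Applying Lemma~\ref{lem:mgl} to $V_{p'}$ gives $H(V_p|T_k)\geq nh(\beta*p)$. Thus
\[0\leq d_k\leq h(\alpha*p)-h(\beta*p),\]
and in particular $\beta\leq\alpha$. The derivative
\[\partial_\alpha h(\alpha*p)=(1-2p)\,h'(\alpha*p)\]
is nonincreasing in $p$. It follows that $d_k\leq h(\alpha*p')-h(\beta*p')$, which says that $y_k(p')\leq h(\alpha*p')$. \qed

\section{Layered regions for bosonic channels}\label{sec:bos}
For single-mode channels and $N>0$, let $\CQ_N$ be the layered capacity region when the code state may have at most $nN$ photons in $A'^n$ on average. Let $\CQ_\infty$ be the closure of $\bigcup_N\CQ_N$. The codes are otherwise arbitrary. In particular, they need not be Gaussian.

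\begin{theo}\label{theo:amp}
Let $G_1\geq\dots\geq G_K\geq1$ and $N>0$, and put $\nu_k=(G_k-1)(N+1)$. Then $\CQ_N(\CA_{G_1},\dots,\CA_{G_K})$ is the set of nonnegative rates satisfying
\begin{equation}
Q_k\leq g(P_{k-1}+\nu_k)-g(P_k+\nu_k),\quad1\leq k\leq K, \label{ampregion}
\end{equation}
for some $N=P_0\geq P_1\geq\dots\geq P_K=0$.
\end{theo}

\begin{theo}\label{theo:loss}
Consider pure-loss channels with $\frac12<\eta_1\leq\dots\leq\eta_K<1$. Put $s_k=1-\eta_k$ and $\gamma_k=s_k/(1-2s_k)$.
\begin{enumerate}
\item[(a)] $\CQ_N$ contains the nonnegative rates (\ref{ampregion}) with $\nu_k=s_kN$ and $(1-2s_1)N=P_0\geq\dots\geq P_K=0$.
\item[(b)] Every point of $\CQ_\infty$ satisfies
\begin{equation}
Q_k\leq\log\frac{w_{k-1}+\gamma_k}{w_k+\gamma_k},\quad1\leq k\leq K, \label{lossouter}
\end{equation}
for some $1=w_0\geq\dots\geq w_K=0$.
\item[(c)] Any nonnegative rates satisfying (\ref{lossouter}) can be brought into $\CQ_\infty$ by reductions whose sum over all layers is at most $\min\{1.16,\,3.2(1-\eta_1)\}$ qubits per mode.
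\end{enumerate}
\end{theo}

For example, take $\eta_1=0.9$ and $\eta_2=0.999$ with unconstrained energy. The individual capacities are about $3.17$ and $9.96$ qubits. If the first layer operates one qubit below its capacity, time sharing leaves about $3.14$ qubits for the second. Parts (a) and (b) place the optimum between $6.65$ and $6.98$ qubits.

\subsection{Coding theorems}
\noindent{\bf Proofs of Theorems~\ref{theo:amp} and \ref{theo:loss}(a)} (Coding theorems).
By closure, we may assume that the $P_j$ are strictly decreasing, so that every bound is positive.

For the amplifiers, let $A'$ be one half of a two-mode squeezed vacuum with $N$ photons per mode. Use beam splitters and vacuum ancillas to divide the other half into modes $A_j$ with $P_{j-1}-P_j$ photons. Heterodyning $A'$ gives a Gaussian outcome $z$ of variance $N+1$, and leaves the $A_j$ in coherent states with amplitudes proportional to $\bar z$. By (\ref{ampid}), $A_{>j}E_k$ is therefore a Gaussian mixture of products of coherent states whose amplitudes are all proportional to $\bar z$. A passive unitary turns it into one thermal mode together with vacuum modes. Counting photons gives
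\begin{equation}
H(A_{>j}E_k)=g(P_j+\nu_k). \label{gaussent}
\end{equation}
By (\ref{dual}), the region (\ref{inner}) is then (\ref{ampregion}).

For pure loss, let $A_1$ be one half of a two-mode squeezed vacuum with $N+P_1$ photons per mode. Divide the other half into $A'$, with $N$ photons, and modes $A_j$, $j\geq2$, with $P_{j-1}-P_j$ photons. For $j\geq1$, the modes $A_{>j}E_k$ are shares of a single thermal mode, so (\ref{gaussent}) holds again. It also holds for $j=0$ and $k=1$, because
\[H(A_{>0}E_1)=H(B_1)=g(\eta_1N)=g(P_0+\nu_1).\]
The chain is degraded, so these are the only entropies needed.

It remains to pass to finite dimensions. Truncate the squeezed vacuum at $m$ photons per mode before dividing it. This makes the mean photon number of $A'$ strictly less than $N$. Let Bob replace each output that has more than $m$ photons by the vacuum. Theorem~\ref{theo:general} applies to the resulting channels, with photon number as the cost. As $m\to\infty$, the joint states converge in trace norm and have bounded energy. By Proposition~\ref{prop:cont}, every coherent information in (\ref{inner}) converges to its untruncated value. \qed

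\subsection{Conditional entropy under photon loss}
A function $u$ on an interval is \emph{quasiconcave} if $u(x_2)\geq\min\{u(x_1),u(x_3)\}$ whenever $x_1<x_2<x_3$.

\begin{theo}\label{theo:entropy}
Let $\rho^{TE}$ be a state with $H(T)<\infty$, where $E$ consists of $n$ modes with mean total photon number at most $nX$. For $0<x\leq X$, let $\rho_x$ be the result of applying $\CL_{x/X}^{\ox n}$ to $E$, and put
\[F(x)=\tfrac1nH(E|T)_{\rho_x}.\]
Then
\begin{enumerate}
\item[(a)] $e^{F(x)}$ is concave;
\item[(b)] $F(x)-g(x+P)$ is quasiconcave for every $P\geq0$.
\end{enumerate}
\end{theo}

If $E$ and $T$ are shares of one thermal mode, with $X$ and $P$ photons, the function in (b) is constant. Part (a) is an analog of Costa's concavity theorem \cite{costa}, which has a known counterpart for the quantum heat flow \cite{hkv}. The conditional entropy power inequality of De Palma and Trevisan \cite{dpt}, with one input in the vacuum, gives (a) for chords with an endpoint at $x=0$.

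Our proof is modeled on the single-crossing property of the minimum mean-square error \cite{gwsv}. We replace that one error by a family of estimation errors indexed by operator ordering, using the resolvent representation familiar from monotone metrics \cite{lr}. The family satisfies the same differential inequality in the ordering parameter as in the photon number, and the two together give (\ref{ode}).

\vspace{.08in}
\noindent{\bf Proof of Theorem~\ref{theo:entropy}}.
We first reduce to finite dimensions. Apply to $T$ channels with finite-dimensional range that converge strongly to the identity. Condition on $E$ having at most $L$ photons in total. Then mix in a small multiple of a state that is positive definite on the truncated space and obeys the photon bound. These steps preserve the bound and approximate $\rho$ in trace norm. By Proposition~\ref{prop:cont}, the corresponding functions $F$ converge pointwise, and both conclusions survive pointwise limits.

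We may thus assume that $T$ is finite dimensional, and that the support of $\rho$ is the whole subspace with at most $L$ photons. Loss preserves this subspace, and its Kraus operator for losing no photons is invertible there. So every $\rho_x$ has the same support, and $F$ is smooth. We prove (\ref{ode}) for $0<x<X$.

\emph{The first derivative.} Let $a_1,\dots,a_n$ be the annihilation operators. They map the support into itself, and
\[
x\frac{d\rho_x}{dx}=-\sum_m\Big(a_m\rho_xa_m^\dagger-\tfrac12\{a_m^\dagger a_m,\rho_x\}\Big).
\]
Diagonalize $\rho_x=\sum_i\lambda_i\ket i\bra i$ on its support, and put
\[
\omega_{ij}=\frac{\lambda_j}{nx}\sum_m|\bra ia_m\ket j|^2,\qquad \xi_{ij}=\frac{\lambda_i}{\lambda_j}-1>-1 .
\]
The photon bound says that $\sum_{ij}\omega_{ij}\leq1$. Since $H(T)$ does not depend on $x$,
\begin{equation}
F'(x)=\sum_{ij}\omega_{ij}\log(1+\xi_{ij})=\int_0^1u(t,x)\,dt, \label{deriv}
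\end{equation}
where
\[u(t,x)=\sum_{ij}\omega_{ij}\frac{\xi_{ij}}{1+t\xi_{ij}}.\]

\emph{A variational formula.} Write $\langle\cdot\rangle$ for expectation in $\rho_x$. We claim that for $0<t<1$,
\begin{multline}
nxt\,u(t,x)=\min_{O_1,\dots,O_n}\sum_m\Big(\big\langle(a_m-O_m)^\dagger(a_m-O_m)\big\rangle\\
+t\big\langle[O_m,O_m^\dagger]\big\rangle\Big). \label{var}
\end{multline}
The $O_m$ range over operators on $TE$ that, along with their adjoints, preserve the space of vectors with finitely many photons. To see this, complete the eigenbasis with such vectors, of eigenvalue zero. The $m$th summand equals
\[
\sum_{ij}\Big(\lambda_j|a_{ij}-O_{ij}|^2+t(\lambda_i-\lambda_j)|O_{ij}|^2\Big),
\]
where $a_{ij}$ and $O_{ij}$ are the matrix elements of $a_m$ and $O_m$. The coefficient of $|O_{ij}|^2$ is $(1-t)\lambda_j+t\lambda_i\geq0$. If $i$ or $j$ is outside the support, then $\lambda_ja_{ij}=0$, and the term has minimum zero at $O_{ij}=0$. Otherwise, completing the square gives the minimum
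\[\lambda_j|a_{ij}|^2\frac{t\xi_{ij}}{1+t\xi_{ij}}.\]
This proves (\ref{var}), with minimizers of finite rank. The same calculation shows that the minimum is unchanged if we adjoin vacuum modes and allow the $O_m$ to act on them too.

\emph{Dependence on $x$.} Let $x+\delta\leq X$ with $\delta>0$, and put $\tau=x/(x+\delta)$. Adjoin vacuum modes $v_m$ to $\rho_{x+\delta}$, and define the outputs of a beam splitter by
\begin{align*}
e_m&=\sqrt\tau\,a_m+\sqrt{1-\tau}\,v_m,\\
b_m&=\sqrt{1-\tau}\,a_m-\sqrt\tau\,v_m .
\end{align*}
The state of $T$ and the modes $e_m$ is $\rho_x$. Let $O_m$ be minimizers in (\ref{var}) for that state, acting on $T$ and those modes. They commute with every $b_m$ and $b_m^\dagger$. For real $\alpha,\beta$ with $\alpha\sqrt\tau+\beta\sqrt{1-\tau}=1$, use
\[O_m'=\alpha O_m+\beta b_m\]
as trial operators for $\rho_{x+\delta}$. The difference between $a_m-O_m'$ and $\alpha(e_m-O_m)$ is a multiple of $v_m$, which annihilates the state. Moreover,
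\[[O_m',O_m'^\dagger]=\alpha^2[O_m,O_m^\dagger]+\beta^2.\]
Substituting in (\ref{var}) and dividing by $nt$, we obtain
\[(x+\delta)\,u(t,x+\delta)\leq\alpha^2x\,u(t,x)+\beta^2.\]
Abbreviate $u=u(t,x)$, and choose $\beta\sqrt{1-\tau}=\delta u$, so that $\alpha\sqrt\tau=1-\delta u$. The last inequality becomes
\[u(t,x+\delta)\leq(1-\delta u)^2u+\delta u^2=u-\delta u^2+\delta^2u^3.\]
For fixed $x$, the function $u$ is bounded on $0\leq t\leq1$. Integrate over $t$, use (\ref{deriv}), and let $\delta\downarrow0$. This gives
\begin{equation}
F''(x)\leq-\int_0^1u(t,x)^2\,dt. \label{second}
\end{equation}

\emph{Dependence on $t$.} Since $\sum\omega_{ij}\leq1$, the Cauchy--Schwarz inequality gives
\[
\partial_tu=-\sum_{ij}\omega_{ij}\frac{\xi_{ij}^2}{(1+t\xi_{ij})^2}\leq-u^2.
\]
Let $W(t)=\exp\int_0^tu(t',x)\,dt'$. Then
\begin{align*}
W''&=(\partial_tu+u^2)\,W\leq0,\\
(1/W)''&=(u^2-\partial_tu)/W\geq0.
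\end{align*}
Thus $W'$ and $-(1/W)'$ are both nonincreasing, and their product is $u^2$. By Chebyshev's integral inequality,
\[
\int_0^1u^2\,dt\geq\big(W(1)-1\big)\Big(1-\frac1{W(1)}\Big)=2\cosh F'(x)-2,
\]
because $W(1)=e^{F'(x)}$. Together with (\ref{second}), this proves (\ref{ode}).

\emph{Integration.} Since $2\cosh y-2\geq y^2$, we have $F''+(F')^2\leq0$, which is (a). For (b), let $v(x)=F'(x)-g'(x+P)$. By (\ref{ode}) and (\ref{gfacts}),
\[v'\leq2\cosh g'(x+P)-2\cosh F'(x)=-c(x)\,v,\]
where $c$ is a divided difference of $2\cosh$ and hence continuous. So $v\exp\int c$ is nonincreasing. The sign of $v$ can therefore only pass from positive to negative, which implies (b). \qed

\subsection{Converse theorems}
In both converses we purify the code state with a system $S$, which has finite entropy because the input has finite energy. Purity gives
\begin{equation}
nr_k=H(R_{>k-1}SE_k^n)-H(R_{>k}SE_k^n). \label{rkdual}
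\end{equation}
We also note that the function $F$ of Theorem~\ref{theo:entropy} extends continuously to $F(0)=0$, since $|F(x)|\leq g(x)$.

\vspace{.08in}
\noindent{\bf Proof of Theorem~\ref{theo:amp}} (Converse).
For $x\geq0$, let $E(x)$ be the $n$-mode environment when the code is sent through amplifiers of gain $1+x/(N+1)$. Thus $E(\nu_k)=E_k^n$. Let $N'\leq N$ be the mean input photon number per mode, and put $\kappa=(N-N')/(N+1)$. By (\ref{ampid}), $E(x)$ has $(1-\kappa)x\leq x$ photons per mode. For $x\leq X$, it can be obtained by applying $\CL_{x/X}^{\ox n}$ to $E(X)$. Theorem~\ref{theo:entropy}(b), with $T=R_{>k}S$, therefore applies on all of $(0,\infty)$ to
\[f_k(x)=\tfrac1nH\big(R_{>k}SE(x)\big),\]
which differs from the conditional entropy per mode by a constant. Set
\[d=g(N+\nu_1)-\tfrac1nH(B_1^n),\qquad y_k=f_k+d.\]
By (\ref{rkdual}), $r_k=y_{k-1}(\nu_k)-y_k(\nu_k)$. We verify the hypotheses of Lemma~\ref{lem:layer} with $\chi(P,x)=g(x+P)$ and $a=N$. Purity gives $nf_0(\nu_1)=H(B_1^n)$, so (i) holds with equality.

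Next we show that
\begin{equation}
y_k(x)\geq g(x)\quad\text{for all }x\geq0, \label{floor}
\end{equation}
which includes (ii). Let $x>0$. Heterodyne each mode of $B_1^n$, divide by $\sqrt{G_1}$ to get $z$, and prepare $\ket{\sqrt{x/(N+1)}\,\bar z}$. By (\ref{ampid}), this channel produces the state of $E(x)$. It also takes $\theta_b$ to $\theta_x$, where $b=N+\nu_1$. The mean photon number per mode of $B_1^n$ is $b-\kappa(b+1)$. Data processing and (\ref{relth}) give
\[
g(x)-\tfrac1nH(E(x))-\kappa xg'(x)\leq d-\kappa(b+1)g'(b).
\]
By (\ref{gfacts}), it follows that $\frac1nH(E(x))+d\geq g(x)$. The environment is produced by measuring and preparing, so its joint state with $R_{>k}S$ is a mixture of products. Hence $nf_k(x)\geq H(E(x))$. This proves (\ref{floor}) for $x>0$, and continuity covers $x=0$.

For (iii), suppose that $y_k(x)\leq g(x+P)$ and $0<x'<x$. Take any $P'>P$ and consider the quasiconcave function
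\[\Delta(\cdot)=y_k(\cdot)-g(\cdot+P').\]
We have $\Delta(x)<0$. By (\ref{floor}), $\Delta(X)\geq g(X)-g(X+P')$, which tends to zero as $X\to\infty$. So $\Delta(X)>\Delta(x)$ for some $X>x$. Quasiconcavity now forces $\Delta(x')\leq\Delta(x)<0$. Letting $P'\downarrow P$ gives $y_k(x')\leq g(x'+P)$. Continuity again covers $x'=0$, and Lemma~\ref{lem:layer} yields (\ref{ampregion}). \qed

\vspace{.08in}
\noindent{\bf Proof of Theorem~\ref{theo:loss}(b)} (Outer bound).
Now let $E(s)$ be the result of applying $\CL_s^{\ox n}$ to the input, so that $E(s_k)=E_k^n$. Define
\[
f(s)=\tfrac1nH(E(s)),\qquad f_k(s)=\tfrac1nH\big(R_{>k}SE(s)\big),
\]
and put $y_k(s)=f_k(s)-f(\frac12)-\log2$. By Theorem~\ref{theo:entropy}(a), $e^f$ and all the $e^{y_k}$ are concave on $[0,1]$. We apply Lemma~\ref{lem:layer} at the points $s_k$, with $a=1$ and
\[\chi(w,s)=\log\big(s+w(1-2s)\big).\]

Since $e^f$ is concave and positive, $e^{f(s)}/s$ is nonincreasing. Purity gives $f_0(s)=f(1-s)$. So $e^{y_0(s)}\leq1-s$ for $s\leq\frac12$, which is (i).

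For $s\leq\frac12$, the environment $E(s)$ is a degraded version of the corresponding output. Weak monotonicity and data processing then give $H(R_{>k}S|E(s))\geq0$. Hence $f_k(s)\geq f(s)$ and $e^{y_k(s)}\geq s$, which is (ii).

The function $e^{y_k(s)}-s-w(1-2s)$ is concave, and we have just seen that it is nonnegative at $s=\frac12$. If it is nonpositive at some $s<\frac12$, it is therefore nonpositive at all smaller arguments. This is (iii), and the conclusion of Lemma~\ref{lem:layer} is (\ref{lossouter}). \qed

\vspace{.08in}
\noindent{\bf Proof of Theorem~\ref{theo:loss}(c)} (Gap).
Given the $w_k$, let
\[v=\max_k\min\{w_{k-1},1-2s_k\},\]
and let $j$ attain the maximum. Note that $v\geq1-2s_1$. Put $v_k=\min\{w_k,v\}$. Then $v_0=\dots=v_{j-1}=v\leq1-2s_j$. Leave the first $j-1$ layers empty, apply (a) to the remaining channels with $P_k=v_kN$ for $k\geq j$, and let $N\to\infty$. This shows that $\CQ_\infty$ contains the rates
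\[Q_k'=\int_{v_k}^{v_{k-1}}\frac{dw}{w+s_k}.\]
The bound (\ref{lossouter}) is the integral of $1/(w+\gamma_k)$ over $[w_k,w_{k-1}]$. Since $\gamma_k\geq s_k$, only the part with $w>v$ can be lost. If $v<w\leq w_{k-1}$, the definition of $v$ gives $1-2s_k<w$, and so $\gamma_k>(1-w)/(2w)$. The total loss is thus at most
\[\int_{1-2s_1}^1\frac{2w\,dw}{1-w+2w^2}.\]
The integrand is at most $2/(2\sqrt2-1)$, so this is less than $3.2\,s_1\log2$. The integral over all of $[0,1]$ equals
\[\frac{\log2}2+\frac1{\sqrt7}\Big(\arctan\frac3{\sqrt7}+\arctan\frac1{\sqrt7}\Big),\]
which is less than $1.16\log2$. \qed

\section{Expected rates over a randomly chosen channel}\label{sec:expected}
Suppose that the index of the channel is drawn once from a known distribution, and let $q_k$ be the probability that it is at least $k$. A layered code then delivers the expected rate $\sum_kq_kQ_k$. Its maximum follows from our regions by the marginal utility method used for classical Gaussian broadcast channels \cite{tse}.

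\begin{cor}
For the dephasing channels of Theorem~\ref{theo:deph}, the largest expected rate of layered codes is
\[\int_0^{1/2}\max_k\Big\{q_k(1-2p_k)\log\frac{1-\alpha*p_k}{\alpha*p_k}\Big\}\,d\alpha.\]
For the amplifiers of Theorem~\ref{theo:amp}, it is
\[\int_0^N\max_k\Big\{q_k\log\Big(1+\frac1{P+\nu_k}\Big)\Big\}\,dP.\]
\end{cor}

\noindent\emph{Proof.}
In the notation of Lemma~\ref{lem:layer}, the bound on $Q_k$ is the integral of $m_k(\alpha)=\partial_\alpha\chi(\alpha,x_k)$ over $[\alpha_k,\alpha_{k-1}]$. The expected rate is therefore at most $\int_0^a\max_kq_km_k$, which is the stated expression.

For $j<k$, the ratio $m_j/m_k$ is nondecreasing on $(0,a)$. For dephasing, this is the convexity of $y\mapsto h(q*h^{-1}(y))$ \cite{wz}. For amplifiers, it holds because $g'(x)=\int_0^1dt/(x+t)$ is log-convex. The least index maximizing $q_km_k(\alpha)$ is thus nonincreasing in $\alpha$. Its level sets are intervals in the required order, and taking the $\alpha_k$ to be their endpoints attains the bound. \qed

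\vspace{.08in}
We leave two questions open. One is the exact region for pure loss. The other is whether every degraded chain of degradable channels has a single-letter layered region. In both families solved here, the environment sees the input only through a measurement, and the optimal auxiliary systems are pure once its outcome is known. Our exact converses are tight for this reason, and we do not know how far that property extends.

\appendices
\section{Proof of Lemma~\ref{lem:mgl}}
For a Hermitian matrix $Y$, let $Y_+$ and $Y_-$ be its positive and negative parts. Frenkel \cite{frenkel} proved that positive semidefinite matrices satisfy
\[
D(\rho\|\sigma)=\tr(\rho-\sigma)+\int_{-\infty}^\infty\frac{\tr\big((1-t)\rho+t\sigma\big)_-}{|t|(t-1)^2}\,dt .
\]

First let $n=1$. Write the two conditional states of $T$ as $\sigma\pm Y$, so that $\tr Y=0$ and $-\sigma\leq Y\leq\sigma$. The function $z\mapsto\tr(Y-z\sigma)_+$ is convex, vanishes for $z\geq1$, and equals $-z$ for $z\leq-1$. It therefore equals $\int(\xi-z)_+\,d\mu(\xi)$ for a probability measure $\mu$ on $[-1,1]$ of mean zero. Rescaling, and subtracting the trace where necessary, gives
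\[\tr(\sigma+cY)_-=\int(1+c\xi)_-\,d\mu(\xi)\]
for all real $c$. Apply Frenkel's formula to the matrices $\sigma+cY$ and $\sigma$, and also to the scalars $1+c\xi$ and $1$. Comparing the two, we find for $|c|\leq1$ that
\[D(\sigma+cY\|\sigma)=\int(1+c\xi)\log(1+c\xi)\,d\mu(\xi).\]
The mutual information between $V_q$ and $T$ is the average of this over $c=\pm(1-2q)$. Hence
\[H(V_q|T)=\int h\Big(q*\frac{1-|\xi|}2\Big)\,d\mu(\xi)\]
for all $q\in[0,\frac12]$. The function $\phi(y)=h(q*h^{-1}(y))$ is convex \cite{wz}, so Jensen's inequality gives $H(V_q|T)\geq\phi(H(V|T))$.

For general $n$, write $V^{(i)}$ for the $i$th bit and $V^{(<i)}$ for the preceding ones. Each bit is uniform. By the chain rule, data processing, the one-bit case and convexity, in that order,
\begin{align*}
H(V_q|T)&=\sum_iH\big(V_q^{(i)}\big|TV_q^{(<i)}\big)\\
&\geq\sum_iH\big(V_q^{(i)}\big|TV^{(<i)}\big)\\
&\geq\sum_i\phi\Big(H\big(V^{(i)}\big|TV^{(<i)}\big)\Big)\\
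&\geq n\,\phi\big(\tfrac1nH(V|T)\big).
\end{align*}
The last expression equals $nh(\beta*q)$. \qed

\end{document}
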